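# The exact constant and the exact smoothness condition for scrambled net variance

Claude

*Autonomous unpublished manuscript*

Scrambled nets integrate a smooth function on the $s$-dimensional unit cube with variance $O(n^{-3}(\log n)^{s-1})$. We find all square integrable functions for which this rate holds in every base. They are those whose order $s$ mixed derivative is square integrable and whose lower order ANOVA effects obey explicit logarithmic growth conditions. For a continuous function, these conditions already follow from the rate along one family of nets with $t=0$, or along Sobol' nets.

We also replace the upper bound by an asymptotic equality when the mixed derivatives are square integrable. The constant is explicit for $t=0$, and nets with the same base and sample sizes and any fixed $t$ cannot lower it. For Sobol' nets with $n=2^m$ the constant is periodic in $m$. Under an algebraic condition, verified here for the standard polynomials and $s\le13$, it is an explicit product that depends on neither $m$ nor the direction numbers.

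*Key words and phrases.* Integration, inverse theorem, multiresolution, quasi-Monte Carlo, Sobol' sequence.

## 1. Introduction

Let $f\in L^2[0,1)^s$, and estimate $I=\int f(X)\,dX$ by the average $\hat I$ of $f$ over the $n=\lambda b^m$ points of a scrambled net in base $b$. Theorem 2 of Owen (1997b) states that

$$V(\hat I)=O\big(n^{-3}(\log n)^{s-1}\big)\tag{1.1}$$

for nets with $t=0$, under a Hölder condition on mixed derivatives. That paper leaves the leading constant undetermined, and asks whether less smoothness would do.

Weaker sufficient conditions have since been found. Yue and Mao (1999) use a generalized Lipschitz condition. Owen (2008) corrects the original argument and covers continuous mixed derivatives and $t>0$. Dick and Pillichshammer (2010, Chapter 13) use a generalized variation, and Liu (2025) shows that square integrable weak mixed derivatives suffice. Loh (2003) shows that the order in (1.1) is attained for smooth integrands and $(0,m,s)$-nets. These results give neither a necessary condition nor the constant.

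This paper supplies both. Let $S_u(N)$ be the squared norm of the mixed derivative of the ANOVA effect $\alpha_u$, after its cosine series is cut off at frequencies with product at most $N$. Theorem 3 shows that (1.1) holds in every base if and only if

$$S_u(N)=O\big((\log N)^{s-|u|}\big)\quad\text{for every }u\ne\emptyset .$$

It characterizes the rate $n^{-3}(\log n)^q$, for every $q\ge0$, in the same way.

For the constant, put

$$c(b)=\frac{(b+1)(b^3-1)}{12b^2},\qquad \eta(b)=\frac{c(b)}{\log b},\qquad \partial^sf=\frac{\partial^s f}{\partial X^1\cdots\partial X^s}.$$

If the mixed derivatives of $f$ are square integrable, Theorem 1 gives, for $(0,m,s)$-nets,

$$\frac{n^3V(\hat I)}{(\log n)^{s-1}}\longrightarrow\frac{\eta(b)^{s-1}}{12\,(s-1)!}\,\|\partial^sf\|^2. \tag{1.2}$$

That theorem treats every fixed $\lambda$ and $t$, and the nets need not be digital. Theorem 2 extends (1.2) to rougher integrands whose $S_u(N)$ grow like powers of $\log N$. Theorem 4 treats Sobol' nets. Under an algebraic condition on their polynomials, $\eta(b)^{s-1}$ is replaced by $\prod_{j=2}^s\eta(2^{e_j})$, where the $e_j$ are the degrees.

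Section 2 fixes notation and recalls the variance formula. Section 3 proves the univariate estimates, and Section 4 proves the four theorems. Section 5 works out examples and checks the algebraic condition. Section 6 discusses related work and the limits of the results.

## 2. Background

Let $\mathcal A=\{1,\dots,s\}$. Throughout, $u\subseteq\mathcal A$ is nonempty and $d=|u|$. A vector $\kappa=(k_j)_{j\in u}$ has nonnegative integer entries with sum $|\kappa|$, and $1_v$ is the indicator vector of $v\subseteq u$. Unmarked norms are $L^2$ norms or the corresponding operator norms, and derivatives are weak derivatives. Constants $C$ may depend on $f$ and on fixed parameters such as $b,s,t$, but not on $m$ or on indices of scale.

### 2.1. Nets and scrambling

A *$\kappa$-cell* is a box with sides $[i_jb^{-k_j},(i_j+1)b^{-k_j})$, $j\in u$, for integers $0\le i_j<b^{k_j}$. The other coordinates are unrestricted. For $1\le\lambda<b$, a *$(\lambda,t,m,s)$-net* consists of $n=\lambda b^m$ points, with exactly $\lambda b^t$ in each cell of volume $b^{t-m}$ and at most $b^t$ in each smaller cell. We omit $\lambda$ when it equals 1.

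**Definition 1.** A *family* contains one $(\lambda,t,m,s)$-net in base $b$ for every sufficiently large $m$, with $b,\lambda,t,s$ fixed. It is *separated* if, for some fixed integer $t'$, no cell of volume $b^{-m-t'}$ contains two of the points.

Families with $t=0$ are separated. They exist for each prime power $b\ge s$ [Niederreiter (1992), Chapter 4]. Limits are taken along a family as $m\to\infty$. Scrambling means the nested uniform scrambling of Owen (1995), in which each digit undergoes an independent uniform permutation indexed by the coordinate and the preceding digits.

### 2.2. ANOVA, Haar and cosine decompositions

On $L^2[0,1)$, let $E_k$ average over the cells of length $b^{-k}$, and let $D_k=E_{k+1}-E_k$. A vector subscript denotes a tensor product, as in $D_\kappa=\bigotimes_{j\in u}D_{k_j}$. Write the ANOVA decomposition as $f=I+\sum_u\alpha_u$, and put

$$\nu_{u,\kappa}=D_\kappa\alpha_u,\qquad \sigma_{u,\kappa}=\|\nu_{u,\kappa}\|.$$

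Then $\alpha_u=\sum_\kappa\nu_{u,\kappa}$, and $\nu_{u,\kappa}$ is constant on $(\kappa+1_u)$-cells.

Smoothness will be measured without reference to $b$. For $h\in\{1,2,\dots\}^u$ let $H(h)=\prod_{j\in u}h_j$, and define

$$\beta_h=(-\pi)^dH(h)\int f(X)\prod_{j\in u}\sqrt2\cos(\pi h_jX^j)\,dX,\qquad S_u(N)=\sum_{H(h)\le N}\beta_h^2 .$$

Let $\phi_h=\prod_{j\in u}\sqrt2\sin(\pi h_jX^j)$. Let $J$ take a univariate function to its antiderivative with mean zero, and let $J^u$ apply $J$ in every coordinate of $u$. The cosine series of $\alpha_u$ is then $\sum_h\beta_hJ^u\phi_h$.

If $\partial^u\alpha_u\in L^2$, then $\beta_h=\langle\partial^u\alpha_u,\phi_h\rangle$. The integration by parts is valid because each sine is an $H^1$ limit of smooth functions with compact support. Conversely, if $S_u$ is bounded, termwise differentiation gives $\partial^u\alpha_u\in L^2$. Hence

$$S_u(\infty)=\|\partial^u\alpha_u\|^2,\tag{2.1}$$

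both sides being finite or infinite together. In particular $S_{\mathcal A}(\infty)=\|\partial^sf\|^2$, and all the $S_u$ are bounded when all the $\partial^uf$ are in $L^2$.

### 2.3. Variance over scrambled nets

Let $n_R$ be the number of points in the cell $R$, and let $M_\kappa=n^{-1}\sum_Rn_R^2$, summed over $\kappa$-cells. The variance formula of Owen (1997a), recorded in (2.1) and (2.2) of Owen (1997b), says that for $f\in L^2$ we have $V(\hat I)=\sum_uV_u$, where

$$V_u=\frac1n\sum_\kappa\Gamma_{u,\kappa}\sigma_{u,\kappa}^2,\qquad \Gamma_{u,\kappa}=\frac1{(b-1)^d}\sum_{v\subseteq u}(-1)^{d-|v|}b^{|v|}M_{\kappa+1_v}\ \ge0. \tag{2.2}$$

The gain $\Gamma_{u,\kappa}$ is unchanged if $M_\kappa$ is replaced throughout by

$$Q_\kappa=M_\kappa-nb^{-|\kappa|}=\frac1n\sum_R\big(n_R-nb^{-|\kappa|}\big)^2 .$$

For a net, $Q_\kappa=0$ when $|\kappa|\le m-t$, and $1\le M_\kappa\le b^t$ otherwise. Therefore

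$$\big(1-nb^{-|\kappa|}\big)_+\le Q_\kappa\le b^t,$$

with equality on the left when $t=0$. The weights $w_\kappa=(nb^{-|\kappa|})^2Q_\kappa$ thus satisfy

$$0\le w_\kappa\le Cb^{2(m-|\kappa|)}\,1_{|\kappa|>m-t}.\tag{2.3}$$

The net will enter the leading constant through the single number

$$\rho_m=\frac{(s-1)!}{m^{s-1}}\sum_{\kappa\in\{0,1,\dots\}^s}w_\kappa .$$

There are $\binom{l+s-1}{s-1}$ vectors with $|\kappa|=l$. So $\rho_m$ is bounded, and dominated convergence gives

$$\liminf_{m\to\infty}\rho_m\ \ge\ \rho_*:=\sum_{\delta\ge1}\lambda^2b^{-2\delta}(1-\lambda b^{-\delta})=\frac{\lambda^2}{b^2-1}-\frac{\lambda^3}{b^3-1}>0,\tag{2.4}$$

with $\rho_m\to\rho_*$ when $t=0$. For $\lambda=1$ we have $\rho_*c(b)=1/12$.

### 2.4. Sobol' nets

The construction of Sobol' (1967) has $b=2$ and $\lambda=1$. It uses $p_1=z$ and further distinct primitive polynomials $p_2,\dots,p_s\in\mathbb F_2[z]$. Let $e_j=\deg p_j$. Let $\Psi_j$ be the linear map sending $z^{k-1}$ to the digit string of the $k$th direction number of coordinate $j$. The first $2^m$ points are $(\Psi_1y,\dots,\Psi_sy)$ for $\deg y<m$, where $\deg 0=-\infty$. They form a $(t,m,s)$-net with $t=\sum_j(e_j-1)$.

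We need two properties of $\Psi_j$. First, the recurrence for the direction numbers says that $\Psi_j(p_jy)$ is $\Psi_jy$ preceded by $e_j$ zeros. Second, the initial direction numbers form a unit triangular matrix, so the first $e_j$ digits define a linear bijection from the field $K_j=\mathbb F_2[z]/(p_j)$ to $\mathbb F_2^{e_j}$. Let $W_{j,r}\subseteq K_j$ be the subspace, of codimension $r$, on which the first $r$ digits vanish.

Write $k_j=e_ji_j+r_j$ with $0\le r_j<e_j$. The first $k_j$ digits of $\Psi_jy$ vanish exactly when $p_j^{i_j}$ divides $y$ and the quotient has residue in $W_{j,r_j}$. By linearity, $M_\kappa$ counts the $y$ of degree below $m$ for which this holds for all $j$. Substituting $y=x\prod_jp_j^{i_j}$ gives

$$M_\kappa=\#\big\{x:\ \deg x<m-|\kappa|+|r|,\ \ x\,\omega_j(i)\in W_{j,r_j}\text{ for all }j\big\},\tag{2.5}$$

where $\omega_j(i)=\prod_{j'\ne j}p_{j'}^{\,i_{j'}}\bmod p_j$. If $|\kappa|\ge m+t$, only $x=0$ is counted. Hence Sobol' nets form a separated family.

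## 3. Functions of one variable

The idea is to compare the Haar component of a function at scale $b^{-k}$ with the part of its derivative at frequencies up to $b^k$. Put

$$\gamma^2=\frac{1-b^{-2}}{12},\qquad T_k=\gamma^{-1}b^kD_kJ .$$

Let $P_k$ be the orthogonal projection onto the span of the $\phi_h$ with $h\le b^k$. Let $\Pi_i=P_i-P_{i-1}$, with $P_{-1}=0$.

**Lemma 1.** *We have $\|T_k\|\le1/\gamma$, and $\|T_kE_kg\|=\|E_kg\|$ for all $g\in L^2$. If $A_k$ is either $T_k-T_kE_k$ or $E_k-P_k$, then*

$$\|A_kg\|^2\le C\sum_{i\ge0}b^{-|k-i|/2}\|\Pi_ig\|^2.\tag{3.1}$$

**Proof.** Poincaré's inequality on each cell gives $\|F-E_kF\|\le b^{-k}\|F'\|$, which bounds $T_k$.

Suppose that $g$ equals a constant $g_0$ on a cell of length $b^{-k}$. On its $b$ subcells, $D_kJg$ takes the values $g_0b^{-k-1}(i-(b-1)/2)$, $0\le i<b$. Their mean square is $\gamma^2b^{-2k}g_0^2$, which proves the second claim.

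By the Cauchy–Schwarz inequality, (3.1) follows from $\|A_k\Pi_i\|\le Cb^{-|k-i|/2}$. To prove this bound, let $g=\Pi_ig$ have norm 1. If $i\le k$, then $P_kg=g$ and $\|g-E_kg\|\le b^{-k}\|g'\|\le\pi b^{i-k}$, which settles both choices of $A_k$.

If $i>k$, then $P_kg=0$, and $F=Jg$ has $\|F\|\le b^{1-i}$. Hence $\|T_kg\|\le Cb^{k-i}$. On a cell $R$ of length $b^{-k}$,

$$\sup_RF^2\le b^k\int_RF^2+2\int_R|Fg|.$$

Since $|\int_Rg|\le2\sup_R|F|$, it follows that

$$\|E_kg\|^2=b^k\sum_R\Big(\int_Rg\Big)^2\le4b^k\big(b^k\|F\|^2+2\|F\|\big)\le Cb^{k-i}.$$

Finally, $\|A_kg\|\le\|T_kg\|+\|E_kg\|$ for both choices. □

For $s=1$ and $f'\in L^2$, the lemma shows that $b^k\sigma_{\{1\},k}\to\gamma\|f'\|$. The errors (3.1) are also summable in $k$, and this is what allows rougher functions in several variables.

## 4. Functions of $s\ge1$ variables

Lemma 2 compares the Haar and cosine expansions along each level $|\kappa|=l$. Lemma 3 inserts the comparison into (2.2), and the limit theorems follow. The converse needs a separate argument, based on increments of $f$ over cells.

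### 4.1. The leading constant

Fix $u$, and put

$$a_\kappa=\gamma^{-2d}b^{2|\kappa|}\sigma_{u,\kappa}^2,\qquad B_\kappa=\sum_{h:\ h_j\le b^{k_j}\ (j\in u)}\beta_h^2 .$$

**Lemma 2.** *Suppose that $S_u(N)=O((\log N)^p)$ for some $p\ge0$.*

(i) *Both $a_\kappa$ and $B_\kappa$ are at most $C(1+|\kappa|)^p$.*

(ii) *If $d\ge2$, or if $d=1$ and $S_u(N)/(\log N)^p$ converges, then for every $v\subseteq u$,*

$$\sum_{|\kappa|=l}|a_\kappa-B_{\kappa+1_v}|=o(l^{p+d-1}).$$

**Proof.** Let $|\kappa|=l\ge1$ and $N=b^{2l+d}$, and put $g=\sum_{H(h)\le N}\beta_h\phi_h$. Then $\|g\|^2\le Cl^p$ and $B_{\kappa+1_v}=\|P_{\kappa+1_v}g\|^2$. Also

$$\|\alpha_u-J^ug\|^2\le\sum_{i\ge0}(2^iN)^{-2}S_u(2^{i+1}N)\le CN^{-2}l^p .$$

Therefore $\big|a_\kappa^{1/2}-\|T_\kappa g\|\big|\le Cb^{-l}l^{p/2}$, and (i) follows.

Lemma 1 gives $(T_kE_k)^*(T_kE_k)=E_k$, so $\|T_\kappa E_\kappa g\|=\|E_\kappa g\|$. Expand each of

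$$T_\kappa-T_\kappa E_\kappa,\qquad E_\kappa-P_\kappa,\qquad P_{\kappa+1_v}-P_\kappa$$

as a telescoping sum, changing one coordinate at a time. Each term applies $A_{k_j}$ or $\Pi_{k_j+1}$ in one coordinate $j$, and uniformly bounded operators in the others. Write $\Pi^j_i$ for $\Pi_i$ acting in coordinate $j$. By (3.1) and Fubini's theorem,

$$\big(a_\kappa^{1/2}-B_{\kappa+1_v}^{1/2}\big)^2\le Cb^{-2l}l^p+C\sum_{j\in u}\sum_{i\ge0}b^{-|k_j-i|/2}\|\Pi_i^jg\|^2.\tag{4.1}$$

If $d\ge2$, a given value of $k_j$ occurs at most $(l+1)^{d-2}$ times on the level $|\kappa|=l$. Since $\sum_i\|\Pi_i^jg\|^2=\|g\|^2$, the sum of (4.1) over the level is $O(l^{p+d-2})$. If $d=1$, then $\|\Pi_ig\|^2\le S_u(b^i)-S_u(b^{i-1})=o(i^p)$, so (4.1) is $o(l^p)$.

In both cases the sum is $o(l^{p+d-1})$. By (i), the sum of $(a_\kappa^{1/2}+B_{\kappa+1_v}^{1/2})^2$ over the level is $O(l^{p+d-1})$. The Cauchy–Schwarz inequality now gives (ii). □

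**Lemma 3.** *Under the hypothesis of Lemma 2, every family has $n^3V_u=O(m^{p+d-1})$. Under the further hypothesis in* (ii),

$$n^3V_u=c(b)^d\sum_\kappa w_\kappa B_\kappa+o(m^{p+d-1}).\tag{4.2}$$

**Proof.** Using $Q$ in place of $M$ in (2.2), we obtain

$$n^3V_u=\Big(\frac{\gamma^2}{b-1}\Big)^d\sum_{v\subseteq u}(-1)^{d-|v|}b^{3|v|}\sum_\kappa w_{\kappa+1_v}a_\kappa .$$

The first claim follows from (2.3) and Lemma 2(i).

By (2.3) and Lemma 2(ii), replacing $a_\kappa$ by $B_{\kappa+1_v}$ changes the inner sum by $o(m^{p+d-1})$. The resulting sum differs from $\sum_\kappa w_\kappa B_\kappa$ only by terms in which some $k_j=0$. On a level $l>0$ there are $O(l^{d-2})$ such terms, and none if $d=1$, so they are negligible too. It remains to note that $\sum_v(-1)^{d-|v|}b^{3|v|}=(b^3-1)^d$ and $\gamma^2(b^3-1)/(b-1)=c(b)$. □

**Theorem 1.** *Let $f\in L^2$ have $\partial^sf\in L^2$, and let $S_u(N)=o((\log N)^{s-|u|})$ for $u\ne\mathcal A$. These conditions hold if every $\partial^uf$ is in $L^2$. Then along every family of scrambled nets,*

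$$V(\hat I)=\frac{m^{s-1}}{(s-1)!\,n^3}\Big(c(b)^s\rho_m\|\partial^sf\|^2+o(1)\Big).$$

*The sequence $\rho_m$ is bounded, does not depend on $f$, and has $\liminf\rho_m\ge\rho_*$. If $t=0$, then $\rho_m\to\rho_*$.*

**Proof.** For $u\ne\mathcal A$, use (4.2) with $p=s-d$. Since $B_\kappa\le S_u(b^{|\kappa|})=o(|\kappa|^p)$, we get $n^3V_u=o(m^{s-1})$.

For $u=\mathcal A$, use (4.2) with $p=0$. By (2.1), $B_\kappa\le\|\partial^sf\|^2$, and $B_\kappa\to\|\partial^sf\|^2$ as $\min_jk_j\to\infty$. For each fixed $k$, the proportion of vectors on level $l$ with $\min_jk_j<k$ tends to zero as $l\to\infty$. So (2.3) gives

$$\sum_\kappa w_\kappa B_\kappa=\|\partial^sf\|^2\sum_\kappa w_\kappa+o(m^{s-1}).$$

The claims about $\rho_m$ were proved in Section 2.3. □

Taking $t=0$ and $\lambda=1$ gives (1.2). For rougher integrands, lower order effects can contribute to the limit.

**Theorem 2.** *Let $f\in L^2$ and $q\ge0$, and suppose that $S_u(N)/(\log N)^{q+1-|u|}\to L_u<\infty$ for every $u$. Then along every family with $t=0$,*

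$$\frac{n^3V(\hat I)}{(\log n)^q}\longrightarrow\rho_*c(b)\sum_{1\le|u|\le q+1}\frac{\eta(b)^{|u|-1}L_u}{q(q-1)\cdots(q-|u|+2)},$$

*where the denominator is 1 for $|u|=1$.*

**Proof.** Put $p=q+1-d$. If $p<0$, the nondecreasing function $S_u$ tends to zero, and so $\alpha_u=0$.

Let $p\ge0$. Put $\ell(h)=\sum_j\lceil\log_bh_j\rceil$ and $U(i)=\sum_{\ell(h)\le i}\beta_h^2$. Then $S_u(b^{i-d})\le U(i)\le S_u(b^i)$, so $U(i)=(L_u+o(1))(i\log b)^p$.

A term $\beta_h^2$ with $\ell(h)\le l$ appears in $\binom{l-\ell(h)+d-1}{d-1}$ of the $B_\kappa$ on level $l$, and the other terms appear in none. Thus the level sums arise from $U$ by taking partial sums $d-1$ times, and

$$\sum_{|\kappa|=l}B_\kappa=\frac{(L_u+o(1))(\log b)^p\,l^q}{(p+1)\cdots(p+d-1)}.$$

For $t=0$, the weight $w_\kappa$ on level $m+\delta$, $\delta\ge1$, is the $\delta$th term of the series in (2.4), and the lower levels have weight zero. Substitute in (4.2), apply dominated convergence, and use $m\log b\sim\log n$. □

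### 4.2. A necessary and sufficient condition

Scrambled nets in base $b$ integrate the indicator of a cell exactly for large $m$, so a fast rate in one base does not by itself imply smoothness. The next theorem removes this obstacle by using either continuity or a second base.

**Theorem 3.** *Let $f\in L^2[0,1)^s$ and $q\ge0$, and consider the rate*

$$V(\hat I)=O\big(n^{-3}(\log n)^q\big).\tag{4.3}$$

*The following are equivalent.*

(a) *$S_u(N)=O((\log N)^{q+1-|u|})$ for every nonempty $u$.*

(b) *The rate holds along every family, in every base.*

(c) *The rate holds along two separated families with relatively prime bases.*

(d) *The rate holds along one separated family, and $f$ agrees almost everywhere with a continuous function on $(0,1)^s$.*

**Proof.** Assume (a). Effects with $d>q+1$ vanish, as in the last proof, and Lemma 3 applies to the others with $p=q+1-d$. This gives (b). Families with $t=0$ in two prime bases show that (b) implies (c). The other two implications take four steps.

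*Step 1: a uniformly convergent expansion.* Suppose that (4.3) holds along a separated family in base $b$. By (2.2), $\Gamma_{u,\kappa}=1$ for $|\kappa|\ge m+t'$. Taking $m=l-t'$, and enlarging $C$ to cover small $l$, we obtain

$$\sum_{|\kappa|=l}\sigma_{u,\kappa}^2\le Cb^{-2l}(1+l)^q\qquad(l\ge0).\tag{4.4}$$

Extend the cells to the closed cube by attaching the point 1 to the last interval on each axis. Since $\|\nu_{u,\kappa}\|_\infty\le b^{(|\kappa|+d)/2}\sigma_{u,\kappa}$, (4.4) gives

$$\sum_{|\kappa|\ge k}\|\nu_{u,\kappa}\|_\infty\le Cb^{-k/4}.$$

Hence $F_u=\sum_\kappa\nu_{u,\kappa}$ converges uniformly, and $\tilde f=I+\sum_uF_u$ equals $f$ almost everywhere. Terms with $|\kappa|<k$ are constant on cubical cells of side $b^{-k}$. Therefore

$$\tilde f\text{ and each }F_u\text{ oscillate by at most }Cb^{-k/4}\text{ on each such cell.}\tag{4.5}$$

*Step 2: continuity.* Assume (c), with bases $b$ and $b'$. For any point, the cells of side $b^{-k}$ and $b'^{-k}$ containing it intersect in a set of positive volume. By (4.5), the two versions of $\tilde f$ therefore agree everywhere.

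The interior points of the two univariate grids are at least $(bb')^{-k}$ apart. So two numbers closer than this share an interval in at least one grid. Changing one coordinate at a time and using (4.5), we find that $|\tilde f(X)-\tilde f(Y)|\le C2^{-k/4}$ whenever $\max_j|X^j-Y^j|<(bb')^{-k}$. This proves (d).

Now assume (d). By (4.5), $\tilde f(X)$ is the limit of the averages of $f$ over the cubical cells containing $X$, so $\tilde f$ is continuous on the open cube. Let $\chi_k$ move each coordinate to the nearest point of $[b^{-k}/2,\,1-b^{-k}/2]$. The functions $\tilde f\circ\chi_k$ are continuous, and by (4.5) they converge uniformly to $\tilde f$. Thus $\tilde f$ is continuous on $[0,1]^s$. So are the $F_u$, which are its ANOVA effects by termwise integration.

*Step 3: increments.* Fix $u$. For a cell $R\subseteq[0,1]^u$, let $\Delta(F,R)$ be the alternating sum of $F$ over the $2^d$ corners of $R$, each value being a limit from inside $R$. Put

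$$G_\kappa^2=b^{|\kappa|}\sum_{R\text{ a }\kappa\text{-cell}}\Delta(F_u,R)^2 .$$

Uniform convergence gives $\Delta(F_u,R)=\sum_{\kappa'}\Delta(\nu_{u,\kappa'},R)$. If $k'_j<k_j$ for some $j$, then $\nu_{u,\kappa'}$ does not depend on $X^j$ inside $R$, and its term is zero. Otherwise $\kappa'=\kappa+\mu$ with $\mu\ge0$. In that case different pairs of a cell $R$ and a corner correspond to different $(\kappa'+1_u)$-cells, so

$$\sum_R\Delta(\nu_{u,\kappa'},R)^2\le2^db^{|\kappa'|+d}\sigma_{u,\kappa'}^2 .$$

Minkowski's inequality yields

$$G_\kappa\le C\sum_{\mu\ge0}b^{-|\mu|/2}\,b^{|\kappa+\mu|}\sigma_{u,\kappa+\mu}.$$

A second application, together with (4.4), gives

$$\Big(\sum_{|\kappa|=l}G_\kappa^2\Big)^{1/2}\le C\sum_{\mu\ge0}b^{-|\mu|/2}(1+l+|\mu|)^{q/2}\le C(1+l)^{q/2}.\tag{4.6}$$

Because $F_u$ is continuous, $\Delta(F_u,R)$ is additive when $R$ is subdivided. By the Cauchy–Schwarz inequality, $G_\kappa$ is then nondecreasing in each $k_j$. The level $l=(d+1)k$ contains $\binom{k+d-1}{d-1}$ vectors $\kappa\ge k1_u$. Hence (4.6) implies

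$$G_{k1_u}^2\le Ck^{q+1-d}\qquad(k\ge1).\tag{4.7}$$

*Step 4: return to cosines.* Let $F$ be the continuous piecewise multilinear interpolant of $F_u$ on the grid of mesh $b^{-k}$. Then $\|\partial^uF\|=G_{k1_u}$, and $\|F_u-F\|\le Cb^{-k/4}$ by (4.5).

As a function of the integrand, $S_u(N)^{1/2}$ is a seminorm. It is at most $\pi^dN$ times the $L^2$ norm, and by (2.1) it is at most the norm of the mixed derivative. Writing $F_u=F+(F_u-F)$, we get

$$S_u(N)^{1/2}\le G_{k1_u}+CNb^{-k/4}.$$

Take $k=\lceil8\log_bN\rceil$. The last term is at most $C/N$, and (4.7) gives (a). □

**Corollary 1.** *Let $f\in L^2$ be continuous on $(0,1)^s$, and fix a separated family. If (1.1) holds, then $\partial^sf\in L^2$. If (1.1) holds with $o$ in place of $O$, then $f$ is a sum of functions of at most $s-1$ variables.*

**Proof.** The first claim follows from Theorem 3 with $q=s-1$, and (2.1). For the second, apply Theorem 1 to $\alpha_{\mathcal A}$. Since $V_{\mathcal A}\le V(\hat I)$ and $\rho_*>0$, we get $S_{\mathcal A}(\infty)=0$, so $\alpha_{\mathcal A}=0$. □

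### 4.3. The constant for Sobol' nets

For $t>0$, the definition of a net does not determine $\rho_m$. For Sobol' nets we can use (2.5). The map $\omega=(\omega_1,\dots,\omega_s)$ extends to a homomorphism from $\mathbb Z^s$ to the product $\mathcal G=\prod_jK_j^*$ of the multiplicative groups.

**Definition 2.** The polynomials $p_1,\dots,p_s$ have *full rank* if $\omega$ maps $\Lambda=\{i\in\mathbb Z^s:\sum_je_ji_j=0\}$ onto $\mathcal G$.

Since $e_1=1$, the vectors $\varepsilon_j-e_j\varepsilon_1$, $2\le j\le s$, form a basis of $\Lambda$, where $\varepsilon_j$ is the $j$th unit vector.

**Theorem 4.** *For Sobol' nets in any dimension, with any direction numbers, $\rho_m=\bar\rho_m+o(1)$ for a periodic sequence $\bar\rho_m$. If the polynomials have full rank and $f$ is as in Theorem 1, then*

$$\frac{n^3V(\hat I)}{(\log n)^{s-1}}\longrightarrow\frac{\|\partial^sf\|^2}{12\,(s-1)!}\prod_{j=2}^s\eta(2^{e_j}).\tag{4.8}$$

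**Proof.** Let $\tau$ be a common multiple of all the numbers $e_j(2^{e_{j'}}-1)$. The residue of $\kappa$ modulo $\tau$ determines $r$ and $\omega(i)$. By (2.5), $Q_\kappa=\Phi(|\kappa|-m,\ \kappa\bmod\tau)$ for a bounded function $\Phi$ that does not depend on $m$.

On level $l$, each residue class of $(k_2,\dots,k_s)$ modulo $\tau$ contains $(1+o(1))(l/\tau)^{s-1}/(s-1)!$ vectors. Dominated convergence gives $\rho_m=\bar\rho_m+o(1)$, where

$$\bar\rho_m=\sum_{\delta>-t}4^{-\delta}\,\mathbb E\,\Phi(\delta,\kappa).\tag{4.9}$$

Here $k_2,\dots,k_s$ are independent and uniform modulo $\tau$, and $k_1\equiv m+\delta-\sum_{j\ge2}k_j$. This sequence has period $\tau$.

Now assume full rank. Under the distribution in (4.9), the $r_j$ are independent and uniform on $\{0,\dots,e_j-1\}$. Given $r$, the $i_j$ with $j\ge2$ are independent and uniform modulo $\tau/e_j$, and we may take

$$i=(m+\delta-|r|)\varepsilon_1+\sum_{j\ge2}i_j(\varepsilon_j-e_j\varepsilon_1).$$

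So $\omega(i)$ is uniform on $\mathcal G$, given $r$. For a fixed polynomial $x$, the events $x\omega_j(i)\in W_{j,r_j}$ are then conditionally independent. The $j$th has probability 1 if $p_j$ divides $x$, and otherwise has probability

$$\theta_j=\frac{2^{e_j-r_j}-1}{2^{e_j}-1}.$$

Given $r$, let $\xi_j\in\{0,1\}$ be independent with $\Pr(\xi_j=0)=\theta_j$. The probability that all the events occur equals the probability that $\prod_jp_j^{\xi_j}$ divides $x$. Put $Z=\sum_j(e_j\xi_j-r_j)$. Summing over $x$ in (2.5) gives

$$\mathbb EM_\kappa=\mathbb E\max(1,2^{-\delta-Z}).$$

Since $\theta_j+(1-\theta_j)2^{-e_j}=2^{-r_j}$, we have $\mathbb E2^{-Z}=1$. Subtracting $2^{-\delta}$ therefore gives $\mathbb E\Phi(\delta,\kappa)=\mathbb E(1-2^{-\delta-Z})_+$. Also $Z\le t$, because $r_j=0$ forces $\xi_j=0$. Shifting the index in (4.9) by $Z$ yields $\bar\rho_m=\rho_*\mathbb E4^Z$.

The last expectation factors over $j$. With $b_j=2^{e_j}$, its $j$th factor is

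$$\frac1{e_j}\sum_{r=0}^{e_j-1}4^{-r}\big[1+b_j(b_j+1)(1-2^{-r})\big]=\frac{12c(b_j)}{e_j}\Big(\frac43-\frac87\Big)=\frac{\eta(b_j)}{\eta(2)}.$$

Here we used $c(2)=7/16$ and

$$(1+b_j+b_j^2)(1-b_j^{-2})=(b_j+b_j^2)(1-b_j^{-3})=12c(b_j).$$

Theorem 1 and $\rho_*c(2)=1/12$ now give (4.8). □

## 5. Examples

### 5.1. A multilinear integrand

Owen (1997b) studies $f=12^{s/2}\prod_j(X^j-\frac12)$. By (1.2), for $(0,m,s)$-nets,

$$V(\hat I)\sim\frac{(12\eta(b)\log n)^{s-1}}{(s-1)!\,n^3}.$$

This exceeds the approximation (4.2) of that paper by the factor $(1+b^{-1}+b^{-2})^{s-1}$, which is about 2.26 for $s=b=4$. By (2.4), the exact dependence on $\lambda$ is the factor

$$\lambda^2\big(1-(\lambda-1)(b+1)b^{-2}\big),$$

where the approximation has $\lambda^2$.

### 5.2. Square root singularities

Let $f=(X^1\cdots X^r)^{1/2}$ with $1\le r\le s$. For one factor,

$$\beta_h=2^{-1/2}\int_0^1x^{-1/2}\sin(\pi hx)\,dx=\frac1{2\sqrt h}+O(h^{-1}).$$

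So $S_u(N)\sim(2/3)^{2(r-d)}4^{-d}(\log N)^d/d!$ for $u\subseteq\{1,\dots,r\}$, and the other $S_u$ vanish. Theorem 2 with $q=2r-1$ gives, for $(0,m,s)$-nets,

$$V(\hat I)\sim\frac{\eta(b)^{r-1}}{12\cdot4^r\,(2r-1)!}\,\frac{(\log n)^{2r-1}}{n^3}.$$

Thus (1.1) holds exactly when $2r\le s$, although $\partial f/\partial X^1\notin L^2$.

For $s=2$ and $f=(X^1)^{1/2}+(X^1-\frac12)(X^2-\frac12)$, the same theorem gives $n^3V(\hat I)/\log n\to1/48+\eta(b)/12$. Hence the $o$ in the hypothesis of Theorem 1 cannot be replaced by $O$.

### 5.3. Sobol' nets with $s\le13$

The standard polynomials $p_2,\dots,p_7$ are

$$z+1,\quad z^2+z+1,\quad z^3+z+1,\quad z^3+z^2+1,\quad z^4+z+1,\quad z^4+z^3+1,$$

and $p_8,\dots,p_{13}$ are the six primitive quintics. The groups $K_1^*$ and $K_2^*$ are trivial. For $j'\ge3$, the image of $\varepsilon_j-e_j\varepsilon_1$ in $K_{j'}^*$ is $p_jz^{-e_j}$ if $j'\ne j$, and $z^{-e_j}$ if $j'=j$.

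Elements generate a finite abelian group exactly when they generate it modulo each prime. So full rank can be checked from discrete logarithms. Some logarithms to base $z$ are as follows.

| $j$ | $K_3^*$ (mod 3) | $K_4^*$ (mod 7) | $K_5^*$ (mod 7) | $K_6^*$ (mod 15) | $K_7^*$ (mod 15) |
|---|---|---|---|---|---|
| 2 | 1 | 2 | 4 | 3 | 11 |
| 3 | 1 | 3 | 2 | 8 | 5 |
| 5 | 2 | 1 | 4 | 10 | 8 |

Row $j=2$ generates $K_3^*$. Rows $j=2,3$ are independent modulo 7 on $K_4^*,K_5^*$, and modulo 5 on $K_6^*,K_7^*$. All three rows are independent modulo 3 on $K_3^*,K_6^*,K_7^*$. This settles $s\le7$.

For $8\le s\le13$ only the prime 31 remains. Let $\zeta^5=\zeta^2+1$. The six quintics have the roots $\zeta^k$ with $k=1,3,5,-1,-3,-5$. The logarithms to base $\zeta$ of $p_j(\zeta^k)\zeta^{-ke_j}$, with rows in this order of $k$ and columns $j=2,\dots,7$, are

$$\begin{pmatrix}17&9&24&5&13&21\\26&12&8&1&30&10\\28&12&1&8&14&10\\18&11&8&27&25&17\\29&18&10&17&22&11\\2&22&23&16&30&3\end{pmatrix}.$$

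Row reduction shows that this matrix is nonsingular modulo 31. Therefore (4.8) holds for every $s\le13$.

For instance, when $s=3$ and $f$ is as in Theorem 1,

$$\frac{n^3V(\hat I)}{m^2}\longrightarrow\frac{245}{16384}\,\|\partial^3f\|^2 .$$

We can also compare Sobol' nets with $(0,m,s)$-nets in the smallest prime power base $b\ge s$, each at powers of its own base. For $s=3,\dots,7$, the ratios of the constants in (4.8) and (1.2) are about 0.97, 1.30, 1.10, 0.65 and 2.21. Neither construction has the smaller constant in every dimension.

## 6. Discussion

Theorem 3 with $q=s-1$ answers the smoothness question of Owen (1997b). For the highest order interaction, the $L^2$ condition of Dick and Pillichshammer (2010) and Liu (2025) turns out to be necessary, in the sense of that theorem. Each lower order effect may miss that condition by one power of $\log N$ for each variable it omits, and by no more.

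Several ingredients have precedents. That continuity forces lower bounds on Haar coefficients goes back, in one variable, to Golubov (1964) and Bochkarev (1969). Step 3 in the proof of Theorem 3 is a multivariate argument of that kind, in which only sums over levels are known. Lemma 1 uses the standard almost orthogonality method of harmonic analysis. Hickernell (1996) finds asymptotics for a related quantity, the mean square discrepancy of scrambled nets. Heinrich, Hickernell and Yue (2004) find rates on classes defined by Haar coefficients in a fixed base. Wiart, Lemieux and Dong (2021) assess nets through pair counts equivalent to $M_\kappa$.

For Sobol' nets, Pan and Owen (2023) show that the nonzero gains are powers of two. Viewing coordinate $j$ in base $2^{e_j}$ is the idea behind the $(0,\mathbf e,s)$-sequences of Tezuka (2013), and Suzuki (2025) scrambles in those bases. Theorem 4 shows that, under full rank, the same bases govern the constant for ordinary binary scrambling.

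The results have three limitations. We have not proved full rank for $s>13$, where only the periodic formula (4.9) is established unconditionally. The converse statements (c) and (d) in Theorem 3 are proved only for separated families. Finally, all the limits are for fixed $s$ and come with no bound on the remainder. They gain only powers of $\log n$ over the lower order effects, which may well dominate at practical sample sizes.
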